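# A SHARP ENTROPY TEST FOR THE AUXILIARY PRINCIPLE FOR MIXED QUASI-VARIATIONAL-LIKE INEQUALITIES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

The convergence theorem of Ceng, Ansari, and Yao for mixed quasi-variational-like inequalities requires a differentiable strongly convex function on the feasible set $D$. We determine how fast the metric entropy $H(D,\varepsilon)$ of a compact convex set can grow before such a function may fail to exist. If $\int_0^1\sqrt{H(D,\varepsilon)/\varepsilon}\,d\varepsilon<\infty$, then one exists in any Banach space, with a derivative that is sequentially continuous from the weak to the strong topology. For every regular entropy bound with divergent integral, we construct a compact convex set in a reflexive space that obeys the bound and carries no such function. On this set, for every differentiable convex auxiliary function and every constant step size, the algorithm has a cycle on some cocoercive problem. For quadratic auxiliary functions, the critical entropy exponent drops from $1$ to $2/3$.

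## 1. Introduction

The auxiliary principle solves a variational inequality through a sequence of simpler ones, each regularized by the derivative of a convex function $K$. It was developed by Glowinski et al. [12] and Cohen [8], and Zhu and Marcotte [19] analyzed it for cocoercive mappings. In a Hilbert space the squared norm is a strongly convex choice of $K$. In a Banach space, the existence of a suitable $K$ restricts the feasible set.

Let $D$ be a nonempty closed convex subset of a real Banach space $B$. Given $F:D\to B^*$, $\eta:D\times D\to B$, and a bifunction $\varphi$, the *mixed quasi-variational-like inequality problem* of Ding and Yao [9] asks for $u\in D$ with
$$\langle Fu,\eta(v,u)\rangle+\varphi(v,u)-\varphi(u,u)\ge0,\quad\forall v\in D.\tag{1.1}$$
Here $Fu$ abbreviates their $N(Tu,Au)-w^*$.

Extending the Hilbert space work of Ansari and Yao [1], Ceng, Ansari, and Yao [5, Theorem 3.2] gave a convergence theorem for (1.1) in reflexive spaces, with $F$ $\eta$-cocoercive and $\varphi$ skew-symmetric. They assume that $K$ is $\eta$-strongly convex and that $K'$ is sequentially continuous from the weak to the strong topology. For bounded $D$, their assumptions force $D$ to be compact (Proposition 2.3). We ask how small a compact set must be for the existence of $K$ to be automatic.

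The closest earlier results concern bounded convex functions. The unit ball carries a bounded strongly convex function exactly when $B$ has an equivalent norm with modulus of convexity of power type 2; see Pisier [13] and Borwein et al. [4]. Requiring a Lipschitz derivative as well forces a Hilbertian structure [3]. Srebro et al. [18] relate uniformly convex functions on more general sets to martingale inequalities. The sets that carry a bounded continuous uniformly convex function with some modulus are characterized in [7, 15], and include all compact convex sets. We know of no earlier sharp entropy criterion for differentiable strongly convex functions.

Let $H(D,\varepsilon)$ be the logarithm of the least number of closed balls of radius $\varepsilon$ in $B$ that cover $D$, and put
$$J(D)=\int_0^\infty\sqrt{\frac{H(D,\varepsilon)}{\varepsilon}}\,d\varepsilon.\tag{1.2}$$
Our results delimit [5, Theorem 3.2] as follows.

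(i) If $D$ is compact and $J(D)<\infty$, then a function $K$ with the required properties exists for $\eta(v,u)=v-u$, whether or not $B$ is reflexive.

(ii) Among regular entropy bounds (Definition 2.4), this test is exact, even if all kernels $\eta$ of [5] are allowed and continuity of $K'$ is dropped. In particular, $H(D,\varepsilon)=O(\varepsilon^{-1}\log^{-a}(1/\varepsilon))$ guarantees the existence of $K$ if and only if $a>2$.

(iii) On the sets in (ii), no differentiable convex $K$ and constant step size make the algorithm converge for all problems with a given cocoercivity constant.

(iv) If $H(D,\varepsilon)=O(\varepsilon^{-p})$, then $K$ can be taken quadratic when $p<2/3$, but in general not when $2/3<p<1$.

Sharpness refers to the class of all sets with a given entropy bound. An individual set, for instance in a Hilbert space, may admit $K$ although $J(D)=\infty$.

## 2. Preliminaries

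The letter $c$ denotes positive absolute constants that may change from line to line.

*Definition 2.1.* A mapping $F:D\to B^*$ is *cocoercive* with constant $\nu>0$ if $\langle Fu-Fv,u-v\rangle\ge\nu\|Fu-Fv\|^2$ on $D$. A bifunction $\varphi$ is *skew-symmetric* if $\varphi(u,u)-\varphi(u,v)-\varphi(v,u)+\varphi(v,v)\ge0$ for all $u,v$.

*Definition 2.2.* A function $K:D\to\mathbb R$ is called

(i) *differentiable*, if for each $u\in D$ there is $K'(u)\in B^*$ with $K(v)-K(u)-\langle K'(u),v-u\rangle=o(\|v-u\|)$ as $v\to u$ in $D$;

(ii) *strongly convex* with constant $\mu>0$, if for $u,v\in D$ and $t\in[0,1]$,
$$K(tu+(1-t)v)\le tK(u)+(1-t)K(v)-\frac\mu2t(1-t)\|u-v\|^2;\tag{2.1}$$

(iii) *$\eta$-strongly convex* with constant $\mu>0$, if it is differentiable and
$$K(v)-K(u)-\langle K'(u),\eta(v,u)\rangle\ge\frac\mu2\|v-u\|^2,\quad\forall u,v\in D;\tag{2.2}$$

(iv) *admissible*, if it is differentiable and strongly convex, and $K'$ is sequentially continuous from the weak to the strong topology.

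The next observation covers every kernel allowed in [5, Theorem 3.2].

**PROPOSITION 2.3.** *Let $\eta$ be affine in its first variable with $\eta(u,u)=0$, and let $K$ be $\eta$-strongly convex. Then $K$ is strongly convex. If moreover $K$ is admissible, $B$ is reflexive, and $D$ is bounded, then $D$ is compact.*

*Proof.* Put $z=tu+(1-t)v$. Since $t\eta(u,z)+(1-t)\eta(v,z)=0$, averaging two instances of (2.2) based at $z$ gives (2.1). Differentiating (2.1) at an endpoint gives (2.2) with $\eta(v,u)=v-u$, and hence $\|K'(u)-K'(v)\|\ge\mu\|u-v\|$. For admissible $K$, every weakly convergent sequence in $D$ therefore converges in norm. This proves the second assertion. □

*Definition 2.4.* A function $h:(0,1]\to(0,\infty)$ is a *regular entropy bound* if $\varepsilon h(\varepsilon)$ is nondecreasing and $\sqrt\varepsilon\,h(\varepsilon)$ is nonincreasing.

We also use Dudley's integral $I(S)=\int_0^\infty\sqrt{H(S,\varepsilon)}\,d\varepsilon$. The next lemma combines chaining [10] with entropic regularization, an idea familiar from sequential prediction [6].

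**LEMMA 2.5.** *A compact convex set $S$ with $I(S)<\infty$ carries a function $\Psi:S\to[0,72I(S)^2]$ that is strongly convex with constant $1$.*

*Proof.* We may assume that $S$ is not a point. Let $\varepsilon_k=2^{-k}\operatorname{diam}S$ and $H_k=H(S,\varepsilon_k)$. Let $\pi_k(z)$ be a nearest center in a minimal $\varepsilon_k$-cover. Then $\pi_0$ is constant, and $z=\pi_0+\sum_{k\ge1}\delta_k(z)$ with $\delta_k=\pi_k-\pi_{k-1}$. The map $\delta_k$ takes at most $e^{2H_k}$ values, each of norm at most $3\varepsilon_k$. It is constant if $H_k=0$, and we omit such indices.

Put $\sigma=\sum_k\varepsilon_k\sqrt{H_k}\le2I(S)$ and $\lambda_k=9\sigma\varepsilon_k/\sqrt{H_k}$. For a finitely supported probability $P$ on $S$, let $P_k$ be the law of $\delta_k$, and set
$$\Phi(P)=\sum_k\lambda_k\Big(2H_k+\sum_yP_k(y)\log P_k(y)\Big)\in[0,18\sigma^2].$$
By Pinsker's inequality, the expression in parentheses is strongly convex in $P_k$ with constant $1$ for the $\ell_1$ norm. Also $\sum_k9\varepsilon_k^2/\lambda_k=1$. So if $P,P'$ have barycenters $z,z'$, then
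$$\|z-z'\|^2\le\Big(\sum_k3\varepsilon_k\|P_k-P_k'\|_1\Big)^2\le\sum_k\lambda_k\|P_k-P'_k\|_1^2.$$
Thus $\Psi(z)=\inf\{\Phi(P):P\text{ has barycenter }z\}$ has the stated properties. □

A *circulation* on a finite set $\Omega$ is a function $w:\Omega\times\Omega\to[0,\infty)$ with $\sum_yw(x,y)=\sum_yw(y,x)$ for all $x$. For $Y:\Omega\to B$, put
$$\partial Y(x)=\sum_yw(x,y)(Y(y)-Y(x)),\qquad \mathcal E(Y)=\sum_{x,y}w(x,y)\|Y(y)-Y(x)\|^2.$$
Note that $\mathcal E^{1/2}$ is a seminorm.

**LEMMA 2.6.** *Let $S$ be compact, convex, and symmetric, with $I(S)<\infty$. If $Y(x)\in S$ and $\partial Y(x)\in a(x)S$ for all $x$, where $a(x)\ge0$, then*
$$\mathcal E(Y)^{1/2}\le24\,I(S)\Big(\sum_xa(x)\Big)^{1/2}.$$

*Proof.* Take $\Psi$ from Lemma 2.5 for $2S$. Its values lie in $[0,R]$ with $R=288I(S)^2$. For $z\in S$, the directional derivative $\Psi'(z;\cdot)$ is finite and sublinear on the span of $S$. For $z'\in S$,
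$$\Psi(z')-\Psi(z)\ge\Psi'(z;z'-z)+\tfrac12\|z'-z\|^2,\qquad \Psi'(z;z')\ge\Psi(z)-\Psi(z-z')\ge-R.$$
Apply the first inequality to $z=Y(x)$, $z'=Y(y)$, and sum with weights $w(x,y)$. The left sides cancel, so
$$0\ge\sum_x\Psi'(Y(x);\partial Y(x))+\tfrac12\mathcal E(Y)\ge-R\sum_xa(x)+\tfrac12\mathcal E(Y).\qquad\square$$

**LEMMA 2.7.** *For $k\ge1$, let $S_k\subset\ell_\infty^{n_k}$ be compact, convex, symmetric, and contained in the ball of radius $4^{-k}$ about $0$. Then $D=\prod_kS_k$ is a compact convex subset of the reflexive space $(\bigoplus_k\ell_\infty^{n_k})_{\ell_2}$, and*
$$H(D,\varepsilon)\le\sum_kH(S_k,2^{-k}\varepsilon).\tag{2.3}$$
*If $K$ is convex and differentiable on $D$, then there are $t,L>0$ such that, for every $k$, $K$ is $L$-Lipschitz on a translate of $tS_k$ contained in $D$.*

*Proof.* Taking products of covers proves (2.3), whose terms vanish for large $k$. Since $D$ is closed, it is compact. The sets
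$$\{u\in D:K(v)\ge K(u)-L\|v-u\|\ \ \forall v\in D\},\qquad L\in\mathbb N,$$
are closed and cover $D$. By Baire's theorem, one of them has a relative interior point $u_0$. It contains $(1-t)u_0+tD$ for small $t>0$, and $K$ is $L$-Lipschitz there. □

**LEMMA 2.8** (Sims and Yost [17]). *Every separable subset of a Banach space $B$ lies in a separable closed subspace $B_0$ for which there is a closed subspace $\Lambda\subset B^*$ that restriction maps isometrically onto $B_0^*$.*

## 3. Auxiliary functions and convergence of the algorithm

For $\eta(v,u)=v-u$ and a constant step size, the method of [5] is the following.

*Algorithm 3.1.* Fix a differentiable $K:D\to\mathbb R$, a number $\rho>0$, and $u_0\in D$. Given $u_n$, find $u_{n+1}\in D$ such that, for all $v\in D$,
$$\langle\rho Fu_n+K'(u_{n+1})-K'(u_n),v-u_{n+1}\rangle+\rho\varphi(v,u_{n+1})-\rho\varphi(u_{n+1},u_{n+1})\ge0.\tag{3.1}$$

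We first construct $K$. The passage to finite Markov chains and their resolvents is inspired by Ball's work on Markov cotype [2].

**THEOREM 3.2.** *Let $D$ be a compact convex subset of a Banach space $B$ with $J(D)<\infty$. Then there is a convex Fréchet differentiable function $K:B\to\mathbb R$ such that*

(I) *$K$ is strongly convex on $D$ with constant $1$;*

(II) *$K'$ is sequentially continuous from the weak to the strong topology;*

(III) *$\|K'(u)\|\le cJ(D)^2$ for all $u\in B$.*

*Proof. Choice of a compact set of slopes.* We may assume that $r=\operatorname{diam}D>0$. Take $B_0\supset D$ and $\Lambda$ from Lemma 2.8. Let $\{e_i\}$ be dense in the unit ball of $B_0$, and put
$$Q=\Big\{r\sum_{i\ge1}2^{-i}t_ie_i:|t_i|\le1\Big\},\qquad S=D+Q,\qquad Z=S-S.$$
Truncation and rounding give $H(Q,\varepsilon)\le c\log^2(2r/\varepsilon)$ for $\varepsilon<r$, so $J(Q)\le c\sqrt r$. Since $H(D,\varepsilon)\ge\log2$ for $\varepsilon<r/2$, we also have $\sqrt r\le cJ(D)$. Adding covers then shows that $J(Z)\le cJ(D)$.

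Let $\varepsilon_k=2^{-k}\max_{z\in Z}\|z\|$ and $H_k=H(Z,\varepsilon_k)$. Then $\sum_{k\ge1}\sqrt{\varepsilon_kH_k}\le2J(Z)$. Hence there are $\theta_k\in(0,1]$, tending to zero, with
$$\sum_{k\ge1}\sqrt{\varepsilon_kH_k/\theta_k}\le cJ(D).\tag{3.2}$$
By compactness, there is a finite subset $\Gamma_k$ of the unit ball of $\Lambda$ such that $\max_{f\in\Gamma_k}|\langle f,z\rangle|\ge\varepsilon_k/2$ whenever $z\in Z$ and $\|z\|\ge\varepsilon_k$. The closed absolutely convex hull $\Gamma$ of $\bigcup_k\theta_k\Gamma_k$ is a norm-compact subset of $\Lambda$. Define
$$q(x)=\max_{f\in\Gamma}\langle f,x\rangle\le\|x\|,\qquad Z_j=\{z\in Z:q(z)\le\varepsilon_j\}.$$
Thus $Z_0=Z$. If $\theta_k\varepsilon_k>2\varepsilon_j$, then $Z_j$ lies in the ball of radius $\varepsilon_k$ about $0$. Splitting the integral at the points $\varepsilon_k$ gives
$$I(Z_j)\le\sum_{k\ge1:\ \theta_k\varepsilon_k\le2\varepsilon_j}\varepsilon_k\sqrt{H_k}.$$
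Summing a geometric series in $j$ and using (3.2), we obtain
$$\sum_{j\ge0}\varepsilon_j^{-1/2}I(Z_j)\le cJ(D).\tag{3.3}$$

*An inequality for circulations.* Let $w$ be a circulation on a finite set $\Omega\subset S$, and let $X(x)=x$. We claim that
$$\tfrac12\mathcal E(X)\le L\sum_{x}q(\partial X(x)),\qquad L=cJ(D)^2.\tag{3.4}$$
Choose numbers $a(x)>q(\partial X(x))$, and put $A=\sum_xa(x)$. The matrix $G$ defined by $GY(x)=\partial Y(x)/a(x)$ has nonnegative off-diagonal entries and zero row sums. Hence
$$R_j=(\mathrm{Id}-\varepsilon_jG)^{-1}=\int_0^\infty e^{-s}e^{s\varepsilon_jG}\,ds$$
is a stochastic matrix commuting with $G$. The maps $X_j=R_jX$ take values in $S$ and converge to $X$. Moreover,
$$U_j:=X_j-X=\varepsilon_jGX_j=\varepsilon_jR_jGX.$$
Since $q(GX(x))\le1$, the values of $U_j$ lie in $Z_j$. For $Y_j=X_{j+1}-X_j$, it follows that
$$Y_j(x)\in2Z_j,\qquad \partial Y_j(x)=a(x)\Big(\frac{U_{j+1}(x)}{\varepsilon_{j+1}}-\frac{U_j(x)}{\varepsilon_j}\Big)\in\frac{3a(x)}{\varepsilon_j}Z_j.$$
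Likewise, for a fixed $x_0\in S$, we have $X_0(x)-x_0\in Z_0$ and $\partial X_0(x)\in(a(x)/\varepsilon_0)Z_0$. Lemma 2.6 and (3.3) now give
$$\mathcal E(X)^{1/2}\le\mathcal E(X_0)^{1/2}+\sum_{j\ge0}\mathcal E(Y_j)^{1/2}\le c\sqrt A\sum_{j\ge0}\varepsilon_j^{-1/2}I(Z_j)\le c\sqrt A\,J(D).$$
Letting $a(x)\downarrow q(\partial X(x))$ proves (3.4).

*Construction of a Lipschitz function.* For $g:\Omega\to L\Gamma$, write
$$\gamma_g(x,y)=\langle g(x),y-x\rangle+\tfrac12\|y-x\|^2.$$
Inequality (3.4) says that $\min_g\sum_{x,y} w(x,y)\gamma_g(x,y)\le0$ for every circulation $w$. This sum is affine in $g$ and in $w$, and the circulations of total mass at most one form a polytope. By the minimax theorem, one $g$ works for all $w$. In particular, $\gamma_g$ has nonpositive sum along every cycle in $\Omega$. Since $(L\Gamma)^S$ is compact, there is $g:S\to L\Gamma$ with this property for all finite cycles in $S$.

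Following Rockafellar [16], let $k(y)$ be the supremum of the sums of $\gamma_g$ along finite paths from $x_0$ to $y$. It is at most $-\gamma_g(y,x_0)$, and
$$k(y)\ge k(x)+\langle g(x),y-x\rangle+\tfrac12\|y-x\|^2,\quad\forall x,y\in S.$$
Therefore $K_0(y)=\sup_{x\in S}\{k(x)+\langle g(x),y-x\rangle\}$ is convex on $B$ and equals $k$ on $S$. It is strongly convex on $S$ with constant $1$, and $|K_0(y)-K_0(y')|\le Lq(y-y')$ on $B$.

*Smoothing.* We use the standard device of averaging over a cube. Let $\xi=r\sum_i2^{-i}t_ie_i$, where the $t_i$ are independent and uniform on $[-1,1]$. Set $K(y)=\mathbb E K_0(y+\xi)$. Since $D+\xi\subset S$, (I) holds.

The function $K$ is convex and $L$-Lipschitz for $q$. It therefore has subgradients everywhere, and by separation they all lie in $L\Gamma$. For each $y$ and $i$, the function $s\mapsto K(y+se_i)$ is a moving average of a continuous function, so it is differentiable. Hence any two subgradients at $y$ agree on $B_0$. As both belong to $\Lambda$, they coincide. Denote the unique subgradient by $K'(y)$. It satisfies (III).

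If $y_n\to y$ weakly, then $q(y_n-y)\to0$ because $\Gamma$ is compact, and so $K(y_n)\to K(y)$. Every norm cluster point of $\{K'(y_n)\}\subset L\Gamma$ is then a subgradient at $y$. This proves (II). Fréchet differentiability follows from
$$0\le K(v)-K(u)-\langle K'(u),v-u\rangle\le\|K'(v)-K'(u)\|\,\|v-u\|.\qquad\square$$

**THEOREM 3.3.** *Let $h$ be a regular entropy bound with $\int_0^1\sqrt{h(\varepsilon)/\varepsilon}\,d\varepsilon=\infty$. Then there are a separable reflexive Banach space $B$ and a compact convex symmetric set $D\subset B$ such that*

(I) *$H(D,\varepsilon)\le h(\varepsilon)$ for $0<\varepsilon\le1$;*

(II) *no differentiable function on $D$ is strongly convex, or $\eta$-strongly convex for a kernel as in Proposition 2.3.*

The proof uses a random process in $\ell_\infty$ with many scales. Its martingale increments add up over the scales, whereas its drift acts at each coordinate on only one scale at a time.

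*Proof. Finite-dimensional sets.* We normalize $h(1)=1$, so that $h\ge1$. The last step will give (I) with an arbitrarily small constant factor, so nothing is lost. Put
$$\varepsilon_j=4^{-j},\qquad m_j=\lfloor\varepsilon_jh(\varepsilon_j^2)\rfloor\ge1,\qquad \Sigma_\ell=\sum_{j=1}^\ell\sqrt{\varepsilon_jm_j}.$$
Since $\varepsilon h(\varepsilon)$ is nondecreasing, the integral of $\sqrt{h(\varepsilon)/\varepsilon}$ over $[\varepsilon_{j+1}^2,\varepsilon_j^2]$ is at most $c\sqrt{\varepsilon_jm_j}$. Hence $\Sigma_\ell\to\infty$.

Fix $\ell$. For $1\le j\le\ell$, divide $[0,1)$ into *windows* $W=[w,w+\varepsilon_j)$ of level $j=j(W)$. Divide each such window into $m_j$ equal *cells*, and put $W^+=[w,w+3\varepsilon_j)$.

Let $D_\ell$ consist of all sums $\sum_Wx_W$, where $x_W$ vanishes outside $W$ and is constant on each of its cells, and where, for some probability measure $P$ on $\mathbb R$,
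$$\|x_W\|_\infty\le\alpha_W:=\varepsilon_{j(W)}P(W^+)\quad\text{for all }W.\tag{3.5}$$
Let $M$ be a common multiple of the numbers $4^jm_j$, $j\le\ell$. These functions are constant on the *slots* $T_n=[(n-1)/M,n/M)$. We may thus regard $D_\ell$ as a symmetric polytope in $\ell_\infty^M$. Its points have norm at most $1/3$.

*Entropy of $D_\ell$.* Fix $P$ and $0<\delta\le1$. Call $W$ *heavy* if $\alpha_W>\delta$. We first show that
$$\sum_{W\text{ heavy}}m_{j(W)}\le10h(\delta).\tag{3.6}$$
By regularity, the levels with $\varepsilon_j^2\ge\delta$ contribute at most
$$\sum_{\varepsilon_j^2\ge\delta}h(\varepsilon_j^2)\le h(\delta)\sum_{\varepsilon_j^2\ge\delta}\frac{\sqrt\delta}{\varepsilon_j}\le\frac43h(\delta).$$
On the other levels, $m_j\le h(\delta)\delta/\varepsilon_j$.

Go through the heavy windows from the finest level to the coarsest. Select $V$ whenever $V^+$ is disjoint from the enlargements of the windows already selected. For every heavy $W$, the interval $W^+$ then meets some selected $V^+$ with $j(V)\ge j(W)$. For a given $V$, at most six windows of each level $j\le j(V)$ do so. Therefore
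$$\sum_{W\text{ heavy}}\frac\delta{\varepsilon_{j(W)}}\le8\sum_{V\text{ selected}}\frac\delta{\varepsilon_{j(V)}}\le8\sum_{V\text{ selected}}P(V^+)\le8,$$
and (3.6) follows.

Let $k_W$ be the number of integers $i\ge0$ with $\alpha_W>4^i\delta$, so that $\alpha_W\le4^{k_W}\delta$. Applying (3.6) at the scales $4^i\delta\le1$ and using $h(4^i\delta)\le2^{-i}h(\delta)$, we get
$$\sum_Wm_{j(W)}k_W\le R:=20h(\delta).\tag{3.7}$$
If $W'\subset W$ is a window of the next level, called a child of $W$, then $(W')^+\subset W^+$. Hence
$$\alpha_{W'}\le\alpha_W/4,\qquad k_{W'}\le\max\{k_W-1,0\}.\tag{3.8}$$
The family $(k_W)$ is thus determined by listing, level by level, its values on the four first-level windows and on the children of heavy windows. This list has at most $4+4R$ entries, with sum at most $R$. Writing the entries in unary shows that at most $2^{5+5R}$ families occur as $P$ varies.

Now discard $x_W$ if $k_W=0$, and otherwise round its values to the nearest multiples of $4^{-k_W}\delta$. Each value has at most $2\cdot16^{k_W}+1\le33^{k_W}$ possible roundings. By (3.7), each family $(k_W)$ yields at most $33^R$ functions. By (3.8), the error at any point is at most $4\delta/3$ from discarding and $\delta/6$ from rounding. Thus $H(D_\ell,2\delta)\le ch(\delta)$, and regularity gives
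$$H(D_\ell,\varepsilon)\le ch(\varepsilon),\quad0<\varepsilon\le1.\tag{3.9}$$

*Lower bound on Lipschitz constants.* Let $K$ be $L$-Lipschitz and strongly convex with constant $\mu$ on $D_\ell$. We claim that
$$L\ge\mu\Sigma_\ell^2/120.\tag{3.10}$$
Let $r_1,\dots,r_{2M}$ be independent uniform signs, and let $\sigma_j=\frac14\sqrt{\varepsilon_jm_j/M}$. Then $\sigma_j\le\varepsilon_j/4$. For a cell $C$ of level $j$, set $\xi_C(0)=0$ and
$$\xi_C(n)=\xi_C(n-1)+\sigma_jr_n\,\mathbf 1\{T_n\subset C,\ |\xi_C(n-1)|\le\varepsilon_j/2\}.$$
This is a martingale with $|\xi_C(n)|\le\varepsilon_j$. Since $C$ contains $M\varepsilon_j/m_j$ slots, $\mathbb E\xi_C(n)^2\le\varepsilon_j^2/16$. By Chebyshev's inequality,
$$\mathbb P\{|\xi_C(n)|\le\varepsilon_j/2\}\ge3/4.\tag{3.11}$$

For $W=[w,w+\varepsilon_j)$, let $\chi_W$ equal $1$ up to $w+2\varepsilon_j$, equal $0$ from $w+3\varepsilon_j$ on, and be affine in between. Define
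$$X_n=\sum_W\chi_W(n/M)\sum_{C\text{ cell of }W}\xi_C(n)\mathbf 1_C,\qquad0\le n\le2M.$$
The term of $W$ vanishes unless $n/M\in W^+$. So $X_n\in D_\ell$, with $P$ in (3.5) the point mass at $n/M$, and $X_0=X_{2M}=0$.

Since $\chi_W(n/M)=1$ when $T_n\subset W$, we have $X_n-X_{n-1}=r_nd_n+b_n$, where
$$r_nd_n=\sum_C(\xi_C(n)-\xi_C(n-1))\mathbf 1_C,$$
$$b_n=\sum_W\Big(\chi_W\Big(\frac nM\Big)-\chi_W\Big(\frac{n-1}M\Big)\Big)\sum_{C\text{ cell of }W}\xi_C(n-1)\mathbf 1_C.$$
Both $d_n$ and $b_n$ depend only on $r_1,\dots,r_{n-1}$. For $n\le M$, evaluating $d_n$ on $T_n$ and using (3.11) gives
$$\mathbb E\|d_n\|\ge\frac34\sum_{j\le\ell}\sigma_j=\frac{3\Sigma_\ell}{16\sqrt M}.$$
Level $j$ contributes at most $1/M$ to $|b_n(s)|$, and it contributes only if $(n-1)/M-s\in(\varepsilon_j,3\varepsilon_j)$. These intervals are disjoint, so $\|b_n\|\le1/M$.

Both points $X_{n-1}+b_n\pm d_n$ belong to $D_\ell$. By (2.1),
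$$\mathbb EK(X_n)\ge\mathbb EK(X_{n-1}+b_n)+\frac\mu2\mathbb E\|d_n\|^2\ge\mathbb EK(X_{n-1})-\frac LM+\frac\mu2\mathbb E\|d_n\|^2.$$
Summation over $n\le2M$ gives $2L\ge\frac\mu2(3\Sigma_\ell/16)^2$, which implies (3.10).

*Assembly.* Choose $\ell_k$ with $4^{-k}\Sigma_{\ell_k}^2\ge k$. Apply Lemma 2.7 to $S_k=\theta4^{-k}D_{\ell_k}$, where $0<\theta<1$. The entropy of $D_\ell$ vanishes at radii at least $1$. So (2.3), (3.9), and regularity give
$$H(D,\varepsilon)\le\sum_kH(D_{\ell_k},2^k\varepsilon/\theta)\le c\sqrt\theta\,h(\varepsilon).$$
This proves (I) for small $\theta$.

Suppose that $K$ is differentiable and strongly convex on $D$ with constant $\mu$. Take $t,L$ from Lemma 2.7. Rescaling (3.10) yields
$$L\ge\mu t\theta4^{-k}\Sigma_{\ell_k}^2/120\ge\mu t\theta k/120$$
for every $k$, which is impossible. Proposition 2.3 completes the proof of (II). □

For example, Theorem 3.3 applies to $h(\varepsilon)=\varepsilon^{-1}(4+\log(1/\varepsilon))^{-2}$. Its sets have $I(D)<\infty$, so they carry bounded strongly convex functions by Lemma 2.5. Criteria for bounded functions therefore cannot detect this obstruction.

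**COROLLARY 3.4.** *Let $\eta(v,u)=v-u$ and $\nu>0$.*

(I) *Let $D$ and $K$ be as in Theorem 3.2, and let $0<\rho<2\nu$. Let $F$ be cocoercive with constant $\nu$. Let $\varphi:D\times D\to\mathbb R$ be continuous, skew-symmetric, and convex in its first variable. Then Algorithm 3.1 defines a unique sequence, which converges in norm to a solution of (1.1).*

(II) *Let $D$ be as in Theorem 3.3, let $K$ be convex and differentiable on $D$, and let $\rho>0$. Then there are $F$ and $\varphi$ as in* (I), *and points $u\ne v$, such that $u,v,u,v,\dots$ satisfies (3.1). Moreover, $F$ is affine of rank at most one, and $\varphi$ is weakly continuous on $B\times B$.*

*Proof.* (I) Since $D$ is compact and all data are continuous, the Fan-KKM lemma [11] gives solutions of (1.1) and (3.1), by the argument used in [5]. Strong monotonicity of $K'$ and skew-symmetry of $\varphi$ make the solution of (3.1) unique.

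Put $\Delta(v,u)=K(v)-K(u)-\langle K'(u),v-u\rangle$, and let $u^*$ solve (1.1). Take $v=u^*$ in (3.1) and $v=u_{n+1}$ in (1.1). Skew-symmetry and cocoercivity give the usual estimate
$$\begin{aligned}\Delta(u^*,u_{n+1})-\Delta(u^*,u_n)&\le-\Delta(u_{n+1},u_n)+\rho\langle Fu_n-Fu^*,u^*-u_{n+1}\rangle\\&\le-\Big(\frac12-\frac\rho{4\nu}\Big)\|u_{n+1}-u_n\|^2.\end{aligned}$$
Thus $\|u_{n+1}-u_n\|\to0$. Passing to the limit in (3.1) shows that any cluster point $\bar u$ solves (1.1). The sequence $\Delta(\bar u,u_n)$ is then nonincreasing and tends to zero along a subsequence. Hence $u_n\to\bar u$.

(II) If $K'$ were strongly monotone, integration along segments would make $K$ strongly convex. So there are $u\ne v$ in $D$ such that, with $g=K'(u)-K'(v)$,
$$0\le\lambda:=\frac{2\langle g,u-v\rangle}{\rho\|u-v\|^2}\le\frac1\nu.$$
Choose $f\in B^*$ with $\|f\|=1$ and $\langle f,u-v\rangle=\|u-v\|$. Put $z=(u+v)/2$ and
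$$Fx=\lambda\langle f,x-z\rangle f,\qquad b=g-\rho Fu,\qquad\varphi(x,y)=\rho^{-1}|\langle b,x-z\rangle|.$$
These data have the stated properties. Also $Fv=-Fu$ and $\langle b,u-v\rangle=0$. At a test point $x$, the left side of (3.1) equals $-\langle b,x-z\rangle+|\langle b,x-z\rangle|$ for the step $u\to v$. It equals $\langle b,x-z\rangle+|\langle b,x-z\rangle|$ for the step $v\to u$. Both are nonnegative. □

Call $K$ *quadratic* if it is the restriction of a polynomial of degree at most two on the affine hull of $D$. A strongly convex quadratic $K$ turns Algorithm 3.1 into the Hilbert space method for a new inner product. The last result shows for which entropy exponents this reduction is always available, apart from the endpoint $p=2/3$.

**THEOREM 3.5.** (I) *If $D$ is a compact convex subset of a Banach space and $H(D,\varepsilon)=O(\varepsilon^{-p})$ with $0<p<2/3$, then $D$ carries a quadratic admissible function.*

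(II) *If $2/3<p<1$, then some compact convex set $D$ in a reflexive space satisfies $H(D,\varepsilon)\le\varepsilon^{-p}$ and carries admissible functions, none of which is quadratic.*

*Proof.* (I) We may assume that $0\in D$ and $\operatorname{diam}D=1$. Take $B_0,\Lambda,Q$ as in the proof of Theorem 3.2. Choose a small $\theta>0$ with $p'=p/(1-2\theta)<2/3$, and put
$$E_k=\{z\in D-D:\|z\|\le2^{-k}\},\qquad E=Q+\sum_{k\ge0}2^{\theta k}E_k.$$
Cover $2^{\theta k}E_k$ at radius $2^{-\theta k}\varepsilon$. One ball suffices once $2^{-(1-2\theta)k}\le\varepsilon$. Summing the other entropies gives $H(E,\varepsilon)=O(\varepsilon^{-p'})$.

Suppose that finitely many vectors satisfy
$$\sum_iy_i\otimes y_i=\frac12\sum_l\lambda_l(z_l\otimes b_l+b_l\otimes z_l),\qquad z_l\in E,\quad\|b_l\|\le1,\quad\lambda_l\ge0.\tag{3.12}$$
We claim that $\sum_i\|y_i\|^2\le L\sum_l\lambda_l$, where $L$ depends only on $E$.

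Normalize $\sum_l\lambda_l=1$. Choose $f_i\in B^*$ with $\sum_i\|f_i\|^2=1$ and $\sum_i\langle f_i,y_i\rangle=(\sum_i\|y_i\|^2)^{1/2}$. The matrices
$$A=(\langle f_i,y_k\rangle),\qquad U=(\sqrt{\lambda_l}\langle f_i,z_l\rangle),\qquad V=(\sqrt{\lambda_l}\langle f_i,b_l\rangle)$$
satisfy $2AA^T=UV^T+VU^T$. The Hilbert-Schmidt norm of $V$ is at most $1$, so its singular values obey $s_n(V)\le n^{-1/2}$.

The image of the Euclidean unit ball under $U$ lies in the image of $E$ under the contraction $z\mapsto(\langle f_i,z\rangle)_i$. If $s_n(U)>0$, comparison of $n$-dimensional volumes gives $n\log2\le H(E,s_n(U)/2)$. Hence $s_n(U)=O(n^{-1/p'})$, and
$$s_{4n-3}(A)^2\le s_n(U)s_n(V)=O(n^{-1/2-1/p'}).$$
As $1/2+1/p'>2$, the trace of $A$ is uniformly bounded. This proves the claim.

On the symmetric tensors over the span of $E$, the infimum of $L\sum\lambda_l$ over representations as on the right of (3.12) is a seminorm. By the claim, it dominates the superlinear functional $\sup\sum\|y_i\|^2$ on the cone of tensors $\sum y_i\otimes y_i$. The Hahn-Banach sandwich theorem gives a symmetric bilinear form $\beta$ on the span of $E$ with
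$$\beta(y,y)\ge\|y\|^2,\qquad|\beta(z,y)|\le L\|y\|\quad(z\in E).$$
Let $K(u)=\beta(u,u)/2$. The span of $E$ is dense in $B_0$, so $\beta(u,\cdot)$ has a unique extension $K'(u)\in\Lambda$. If $u,v\in D$ and $\|u-v\|\le2^{-k}$, then $\|K'(u)-K'(v)\|\le L2^{-\theta k}$. Thus $K$ is differentiable and strongly convex, and $K'$ is continuous. Since $D$ is compact, $K$ is admissible.

(II) Let $m\ge2$ be a power of two. Let $C_m\subset\ell_\infty^m$ be the absolutely convex hull of the rows $x_1,\dots,x_m$ of a Hadamard matrix. Suppose that $K$ is quadratic, $L$-Lipschitz, and strongly convex with constant $\mu$ on $C_m$. Its Hessian $\beta$ has trace at least $\mu m$. Since $\sum_lx_l\otimes x_l=m\,\mathrm{Id}$, some $l$ satisfies
$$\mu m\le\beta(x_l,x_l)=K(x_l)+K(-x_l)-2K(0)\le2L.\tag{3.13}$$

We estimate the entropy by Maurey's sampling argument [14]. For $0<\delta<1$, Hoeffding's inequality shows that each point of $C_m$ is within $\delta$ of an average of $\lceil2\delta^{-2}\log(4m)\rceil$ of the points $\pm x_l$. Hence $H(C_m,\delta)\le c\delta^{-2}\log^2m$. Use this for $\delta\ge m^{-1/2}$, and use $H(C_m,\delta)\le m\log(3/\delta)$ for smaller $\delta$. This gives
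$$H(C_m,\delta)\le c\,m^{1-p/2}(\log m)^2\delta^{-p},\quad\delta>0.$$

Fix $s$ with $1/p-1/2<s<1$. For rapidly increasing $m_k$, the sets $S_k=m_k^{-s}C_{m_k}$ have radius at most $4^{-k}$ and satisfy $H(S_k,\delta)\le4^{-k}\delta^{-p}$. Their product $D$ has $H(D,\varepsilon)\le\varepsilon^{-p}$ by (2.3), so Theorem 3.2 provides an admissible function. If one were quadratic, Lemma 2.7 and (3.13) would give $2L\ge\mu t\,m_k^{1-s}$ for all $k$, which is impossible. □
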